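\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\mP{\mathbb{P}}
\def\mE{\mathbb{E}}
\def\udf{\underline{f}}
\def\err{\tilde{\theta}}

\begin{document}

\title{A Shrinking-Ball Proof of Convergence for Recursive Identification of Binary-Valued Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Ke, Wang, Zhao and Zhang for the projection-free identification of binary-valued systems under uniform persistent excitations. One application of the Azuma--Hoeffding inequality shows that, with high probability, the estimation error never leaves a deterministic shrinking ball. The exponential tail estimate, the almost sure rate $O(\sqrt{\ln\ln k/k})$, the mean square rate $O(1/k)$, and all the rates for small and critical step-size coefficients follow from this single estimate. The algorithm and the assumptions are unchanged. In the critical case, the almost sure rate is improved.
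\end{abstract}

\section{Introduction}

Many sensors report only whether a signal lies above or below a threshold. The switching oxygen sensor of a car engine is a standard example \cite{WZY}. An online identification method for such a system has to update its estimate from one bit at a time.

The available methods depend on the type of input. For periodic inputs, the parameter can be recovered from empirical frequencies \cite{WZY}. For persistently exciting inputs and a fixed threshold, Guo and Zhao \cite{GZ} use stochastic approximation (SA) with a projection onto a known compact set. Ke, Wang, Zhao and Zhang \cite{KWZZ} show that the projection can be dropped. They obtain an exponential estimate of the distribution tail, almost sure and mean square convergence, and the rates of both \cite[Theorems 2, 3, 5 and 6]{KWZZ}. Later projection-free results concern other recursions, with a cut-off built from a known parameter bound \cite{HWZ} or with the Gaussian likelihood gradient \cite{LSZZ}.

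This paper proves all four theorems of \cite{KWZZ} again. The difficulty is that the update is bounded, so that its contraction rate tends to zero far from the true parameter. In \cite{KWZZ}, an auxiliary process is formed by subtracting averaged observation noise from the error, and a nonlinear difference inequality brings this process near the origin. The two kinds of rates are then derived separately, and each is derived a second time to reach the endpoint exponent for a locally Lipschitz density. We know of no other proof of the complete statement.

We instead enclose the error in a ball whose radius shrinks at the contraction rate guaranteed inside that ball. The ratio of the squared error to the squared radius then has no upward drift, apart from a small summable term. This holds whether the ball is large or small, so no separate global and local analyses are needed.

Several ingredients come from earlier work. Bounding the probability of a first exit by a martingale inequality is the method of lock-in estimates \cite{Borkar,TB}; see also the stopping-time framework of \cite{CSWY}, the first-failure argument of \cite{Chandak} and the shrinking tubes of \cite{LLZ}. Time-uniform bounds for contractive recursions, including bounds of iterated-logarithm order, appear in \cite{CMZ,PRS}. The function $re^{cr}$ that defines our radii is related to the Lyapunov functions used for moment bounds under sub-quadratic objectives \cite{GP,ZHCX}. The idea of starting from a worst-case bound $O(\sqrt{\ln k})$ on the error is taken from \cite{KWZZ}, and that bound is proved again here.

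The paper makes three contributions.
\begin{enumerate}
\item[i)] One maximal inequality (Theorem~\ref{thm:ball}) is derived from three elementary pathwise lemmas and the Azuma--Hoeffding inequality.
\item[ii)] Each convergence statement is obtained by choosing the horizon and the confidence level in this inequality. Neither the auxiliary process of \cite{KWZZ} nor the law of the iterated logarithm is used. No difference inequality has to be solved, and no preliminary rate is fed back into the argument.
\item[iii)] The critical almost sure rate $O(\ln k\sqrt{\ln\ln k/k})$ of \cite{KWZZ} is improved to $O(\sqrt{\ln k\,\ln\ln\ln k/k})$. The same proof covers moments of every order and regressors generated by feedback.
\end{enumerate}

Sections~\ref{sec:prob} and \ref{sec:algo} recall the problem and the algorithm. Section~\ref{sub:ball} proves the maximal inequality. Sections~\ref{sub:tail}, \ref{sub:as} and \ref{sub:ms} deduce the tail estimate, the almost sure rates and the mean square rates. Section~\ref{sec:concl} concludes, and the Appendix proves the three lemmas. A simulation of the algorithm can be found in \cite[Section V]{KWZZ}.

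\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $I_n$ for the identity matrix and $I_{\{\cdot\}}$ for an indicator. Empty sums are zero. Constants in $O(\cdot)$ may depend on the system, the algorithm and the fixed numbers $\alpha,\gamma,\varepsilon,M'$ below. They never depend on the indices $k,t,l$ or on the horizon $T$. They are deterministic unless the estimate is marked ``a.s.''

\section{Problem formulation}\label{sec:prob}

The system and its observation are
\begin{equation}\label{sys}
y_k=\phi_k^\top\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1 .
\end{equation}
The parameter $\theta\in\mathbb{R}^n$ is to be estimated from the bits $s_k$. The threshold $C$ and the deterministic regressors $\phi_k\in\mathbb{R}^n$ are known. The hypotheses are those of \cite{KWZZ}.

\begin{assumption}\label{a1}
There are $M<\infty$, $\delta>0$ and an integer $N\ge n$ such that, for every $k\ge1$,
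\[
\|\phi_k\|\le M,\qquad \frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^\top\ge\delta I_n .
\]
\end{assumption}

\begin{assumption}\label{a2}
The noises $d_k$ are independent and identically distributed, centered and square integrable. Their distribution function $F$ is Lipschitz continuous, and their density $f$ has a positive infimum on every bounded open set.
\end{assumption}

Put $z_k=C-\phi_k^\top\theta$ and $\mathcal{F}_k=\sigma(d_1,\dots,d_k)$. Then
\begin{equation}\label{mean}
\mE[s_k\mid\mathcal{F}_{k-1}]=F(z_k),\qquad z_k\in J:=\big[\,C-M\|\theta\|,\ C+M\|\theta\|\,\big].
\end{equation}

\section{Identification algorithm}\label{sec:algo}

Fix a coefficient $\beta>0$, a starting time $k_0\ge0$ and any vector $\hat\theta_{k_0}\in\mathbb{R}^n$. The algorithm of \cite{KWZZ} is
\begin{equation}\label{algo}
\hat\theta_k=\hat\theta_{k-1}+\frac{\beta\phi_k}{k}\Big(F\big(C-\phi_k^\top\hat\theta_{k-1}\big)-s_k\Big),\qquad k>k_0 .
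\end{equation}
Its error $\err_k=\hat\theta_k-\theta$ satisfies
\begin{equation}\label{error}
\err_k=\err_{k-1}+\frac{\beta\phi_k}{k}\Big(F\big(z_k-\phi_k^\top\err_{k-1}\big)-s_k\Big),
\qquad \|\err_k-\err_{k-1}\|\le\frac{\beta M}{k}.
\end{equation}
As in \cite{KWZZ}, the rates are expressed through
\begin{equation}\label{eta}
\eta=\beta\delta\udf,\qquad \udf=\sup_{z>M\|\theta\|}\ \inf_{v\in[C-z,C+z]}f(v)>0 .
\end{equation}
We call a number $\alpha$ \emph{admissible} if either $0<\alpha<\eta$, or $\alpha=\eta$ and $f$ is locally Lipschitz continuous.

\section{Convergence}

We first prove the maximal inequality and then read off its consequences. Assumptions~\ref{a1} and \ref{a2} are in force throughout.

\subsection{Shrinking balls}\label{sub:ball}

The first lemma, due to \cite{KWZZ}, tells us how large the initial ball must be.

\begin{lemma}\label{lem:worst}
On every sample path, $\|\err_k\|^2=O(\ln(k+2))$ for $k\ge k_0$.
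\end{lemma}

As usual under Assumption~\ref{a1}, we look at the error once every $N$ steps. For integers $t>k_0$, let
\[
x_t=\err_{tN},\qquad \zeta_t=\frac{\beta}{N}\sum_{i=tN+1}^{(t+1)N}\phi_i\big(F(z_i)-s_i\big).
\]
By \eqref{mean} and \eqref{error},
\begin{equation}\label{block}
\mE[\zeta_t\mid\mathcal{F}_{tN}]=0,\qquad \|\zeta_t\|\le\beta M,\qquad
\|\err_k-x_t\|\le\frac{\beta M}{t}\quad\text{for } tN\le k\le(t+1)N .
\end{equation}
The second lemma gives a contraction rate that is valid on all of $\mathbb{R}^n$.

\begin{lemma}\label{lem:drift}
For each admissible $\alpha$, there is $c>0$ such that, for all $t>k_0$,
\[
\|x_{t+1}\|^2\le\Big(1-\frac{2\alpha}{t(1+c\|x_t\|)}\Big)\|x_t\|^2+\frac{2}{t}\,x_t^\top\zeta_t+O\Big(\frac{1+\|x_t\|}{t^2}\Big).
\]
\end{lemma}

This suggests radii that solve $t\,\mathrm{d}r/\mathrm{d}t=-\alpha r/(1+cr)$. Accordingly, given $A>0$, let $r_t$ be the unique positive solution of
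\begin{equation}\label{radius}
r_t\,e^{cr_t}=\sqrt{A}\;t^{-\alpha},\qquad t\ge1 .
\end{equation}

\begin{lemma}\label{lem:radius}
The radii \eqref{radius} satisfy
\[
\text{(a)}\ \ \frac{\ln(\sqrt A\,t^{-\alpha})}{1+c}\le r_t\le\sqrt A\,t^{-\alpha};\qquad
\text{(b)}\ \ \frac1{r_t^2}\le c^2+\frac{e^2t^{2\alpha}}{A};\qquad
\text{(c)}\ \ \frac{r_{t+1}^2}{r_t^2}\ge1-\frac{2\alpha}{t(1+cr_t)} .
\]
\end{lemma}

The three lemmas are proved in the Appendix. We also use the Azuma--Hoeffding inequality in its maximal form \cite{Hoeffding,Azuma}: if $D_l,\dots,D_T$ are martingale differences with $|D_t|\le b_t$ for constants $b_t>0$, then
\begin{equation}\label{azuma}
\mP\Big\{\max_{l\le j\le T}\sum_{t=l}^{j}D_t\ge u\Big\}\le\exp\Big(-\frac{u^2}{2\sum_{t=l}^Tb_t^2}\Big),\qquad u>0 .
\end{equation}

\begin{theorem}\label{thm:ball}
Let $\alpha$ be admissible and $\gamma>0$. There are constants $K,m>0$ and an integer $l_0$ such that, for all integers $l\ge l_0$ and all horizons $k_0\le T\le\infty$,
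\begin{equation}\label{main}
\mP\Big\{\sup_{k_0\le k\le T}k^{2\alpha}\|\err_k\|^2>KA\Big\}\le e^{-ml},
\qquad\text{where}\quad A=l^{2\alpha+\gamma}+l\sum_{t=l}^{T}t^{2\alpha-2}.
\end{equation}
\end{theorem}

\begin{proof}
The case $T=\infty$ follows by letting a finite $T$ increase. Let $l>\max\{k_0,4\alpha,1\}$. For $k\le lN$, Lemma~\ref{lem:worst} gives $k^{2\alpha}\|\err_k\|^2=O(l^{2\alpha}\ln l)=O(A)$ on every path. It remains to treat $lN<k\le T<\infty$.

Take $c$ from Lemma~\ref{lem:drift} and $r_t$ from \eqref{radius}, and set
\[
V_t=\frac{\|x_t\|^2}{r_t^2},\qquad \sigma_t^2=\frac{1+r_t^{-2}}{t^2},\qquad \tau=\inf\{t\ge l:V_t>1\}.
\]
The first term of $A$ makes the initial ball large. Indeed, Lemma~\ref{lem:radius}(a) gives $r_l\ge\gamma\ln l/(2+2c)$, so by Lemma~\ref{lem:worst},
\begin{equation}\label{start}
V_l=O(1/\ln l).
\end{equation}
The second term of $A$ makes the noise small relative to the radii. By Lemma~\ref{lem:radius}(b),
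\begin{equation}\label{variance}
\sum_{t=l}^T\sigma_t^2\le(1+c^2)\sum_{t=l}^T\frac1{t^2}+\frac{e^2}{A}\sum_{t=l}^Tt^{2\alpha-2}=O(1/l).
\end{equation}

For $l\le t<\tau$ we have $\|x_t\|\le r_t$. By Lemma~\ref{lem:radius}(c), the coefficient of $\|x_t\|^2$ in Lemma~\ref{lem:drift} is then at most $r_{t+1}^2/r_t^2$. The same part of the lemma gives $r_{t+1}^2\ge r_t^2/2$, because $t\ge4\alpha$. Dividing the inequality of Lemma~\ref{lem:drift} by $r_{t+1}^2$ and using $(1+r_t)/r_t^2\le2(1+r_t^{-2})$, we obtain
\begin{equation}\label{step}
V_{t+1}\le V_t+D_t+O(\sigma_t^2)\quad\text{for } l\le t<\tau,
\qquad\text{where}\quad D_t=\frac{2\,x_t^\top\zeta_t}{t\,r_{t+1}^2}\,I_{\{V_t\le1\}} .
\end{equation}
Each $D_t$, $t\ge l$, is $\mathcal{F}_{(t+1)N}$-measurable. By \eqref{block}, $\mE[D_t\mid\mathcal{F}_{tN}]=0$ and $|D_t|\le4\beta M/(tr_t)\le4\beta M\sigma_t$.

If $\tau\le T$, then summing \eqref{step} and using \eqref{start} and \eqref{variance} yields
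\[
1<V_\tau\le\sum_{t=l}^{\tau-1}D_t+O(1/\ln l).
\]
Choose $l_0$, independently of $T$, so that the last term is at most $1/2$ for $l\ge l_0$. Then \eqref{azuma} and \eqref{variance} give
\[
\mP\{\tau\le T\}\le\exp\Big(-\frac{1}{128\beta^2M^2\sum_{t=l}^T\sigma_t^2}\Big)\le e^{-ml}
\]
with $m>0$ independent of $l$ and $T$.

Finally, suppose that $\tau>T$. For $lN<k\le T$, the index $t=\lfloor k/N\rfloor$ lies in $[l,T]$, and $k\le2Nt$. By \eqref{block}, $\|\err_k\|\le r_t+\beta M/t$. Lemma~\ref{lem:radius}(a) and the definition of $A$ now give
\[
k^{2\alpha}\|\err_k\|^2=O\big(t^{2\alpha}r_t^2+t^{2\alpha-2}\big)=O(A).\qedhere
\]
\end{proof}

\begin{remark}
The regressors enter only through Assumption~\ref{a1} and \eqref{mean}. Hence all results hold, with the same proofs, when $\phi_k$ is $\mathcal{F}_{k-1}$-measurable and Assumption~\ref{a1} holds on every path with deterministic $M$, $N$ and $\delta$. Of the moment conditions in Assumption~\ref{a2}, only $\mE|d_1|<\infty$ is used.
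\end{remark}

\subsection{Estimate of the distribution tail}\label{sub:tail}

The tail estimate \cite[Theorem 2]{KWZZ} corresponds to taking $l$ of order $k^{1-\varepsilon}$.

\begin{theorem}\label{thm:tail}
For all $M'>0$ and $\varepsilon>0$, there is $m>0$ such that
\[
\mP\Big\{\sup_{j\ge k}\|\err_j\|^2\ge M'\Big\}=O\big(\exp(-mk^{1-\varepsilon})\big).
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. For large $k$, apply Theorem~\ref{thm:ball} with $0<\alpha<\min\{\eta,1/2\}$, $\gamma=2\alpha\varepsilon$, $T=\infty$ and $l=\lceil k^{1-\varepsilon}\rceil$. Since $l\sum_{t\ge l}t^{2\alpha-2}=O(l^{2\alpha})$, we have $A=O(l^{2\alpha(1+\varepsilon)})=O(k^{2\alpha(1-\varepsilon^2)})$. Thus, outside an event of probability at most $\exp(-mk^{1-\varepsilon})$,
\[
\sup_{j\ge k}\|\err_j\|^2\le KAk^{-2\alpha}=O\big(k^{-2\alpha\varepsilon^2}\big).
\]
The right side is smaller than $M'$ for large $k$.
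\end{proof}

The next statement is \cite[Theorem 3]{KWZZ}.

\begin{theorem}\label{thm:conv}
For every $\beta>0$, the estimate \eqref{algo} tends to $\theta$ almost surely and in mean square.
\end{theorem}

\begin{proof}
This is contained in Theorems~\ref{thm:as} and \ref{thm:ms} below, whose proofs use only Theorem~\ref{thm:ball}.
\end{proof}

\subsection{Almost sure convergence rate}\label{sub:as}

For both kinds of rates we take $\gamma=1$ and put $B_T=\sum_{t=1}^Tt^{2\alpha-2}$. Then \eqref{main} implies
\begin{equation}\label{simple}
\mP\Big\{\sup_{k_0\le k\le T}k^{2\alpha}\|\err_k\|^2>K\big(l^{2\alpha+1}+lB_T\big)\Big\}\le e^{-ml},\qquad l\ge l_0 .
\end{equation}
The three regimes come from the elementary estimate
\begin{equation}\label{B}
k^{-2\alpha}B_k=
\begin{cases}
O(1/k), & \alpha>\frac12;\\
O(\ln k/k), & \alpha=\frac12;\\
O(k^{-2\alpha}), & \alpha<\frac12 .
\end{cases}
\end{equation}
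The following theorem is \cite[Theorem 5]{KWZZ}, with a smaller bound in the case $\eta=1/2$ of \eqref{as2}.

\begin{theorem}\label{thm:as}
For every $\varepsilon>0$,
\begin{equation}\label{as1}
\|\err_k\|=
\begin{cases}
O\big(\sqrt{\ln\ln k/k}\big), & \eta>\frac12;\\
O\big(k^{-\eta+\varepsilon}\big), & \eta\le\frac12,
\end{cases}\qquad\text{a.s.}
\end{equation}
If $f$ is locally Lipschitz continuous, then
\begin{equation}\label{as2}
\|\err_k\|=
\begin{cases}
O\big(\sqrt{\ln\ln k/k}\big), & \eta>\frac12;\\
O\big(\sqrt{\ln k\,\ln\ln\ln k/k}\big), & \eta=\frac12;\\
O\big(k^{-\eta}\big), & \eta<\frac12,
\end{cases}\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{as1}, choose $\alpha\in(1/2,\eta)$ if $\eta>1/2$, and a positive $\alpha\in(\eta-\varepsilon/2,\eta)$ otherwise. For \eqref{as2}, choose $\alpha=\eta$. In each case $\alpha$ is admissible.

If $\alpha<1/2$, then $B_\infty<\infty$. Taking $T=\infty$ and letting $l\to\infty$ in \eqref{simple} shows that $\sup_kk^{2\alpha}\|\err_k\|^2<\infty$ a.s., as required.

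If $\alpha\ge1/2$, then $B_k\to\infty$. For large $i$, apply \eqref{simple} with
\[
T_i=\max\{k:B_k\le2^i\},\qquad l_i=\lceil(2/m)\ln i\rceil .
\]
The exceptional event has probability at most $i^{-2}$. By the Borel--Cantelli lemma,
\[
\sup_{k_0\le k\le T_i}k^{2\alpha}\|\err_k\|^2=O(2^i\ln i)\qquad\text{a.s.}
\]
Given a large $k$, take $i=\lceil\log_2B_k\rceil$, so that $k\le T_i$ and $2^i<2B_k$. Then $\|\err_k\|^2=O(k^{-2\alpha}B_k\ln\ln B_k)$ a.s., and \eqref{B} gives the stated rates.
\end{proof}

\subsection{Mean square convergence rate}\label{sub:ms}

Summing \eqref{simple} over $l$ gives \cite[Theorem 6]{KWZZ}.

\begin{theorem}\label{thm:ms}
For every $\varepsilon>0$,
\[
\mE\|\err_k\|^2=
\begin{cases}
O(1/k), & \eta>\frac12;\\
O\big(k^{-2\eta+\varepsilon}\big), & \eta\le\frac12 .
\end{cases}
\]
If $f$ is locally Lipschitz continuous, then
\[
\mE\|\err_k\|^2=
\begin{cases}
O(1/k), & \eta>\frac12;\\
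O(\ln k/k), & \eta=\frac12;\\
O\big(k^{-2\eta}\big), & \eta<\frac12 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Choose $\alpha$ as in the previous proof, and let $Q_k=k^{2\alpha}\|\err_k\|^2/(2KB_k)$ for $k>k_0$. Since $B_k\ge1$, \eqref{simple} with $T=k$ gives $\mP\{Q_k>l^{2\alpha+1}\}\le e^{-ml}$ for all $l\ge l_0$. Therefore
\[
\sup_{k>k_0}\mE Q_k\le l_0^{2\alpha+1}+\sum_{l\ge l_0}(l+1)^{2\alpha+1}e^{-ml}<\infty .
\]
Hence $\mE\|\err_k\|^2=O(k^{-2\alpha}B_k)$, and \eqref{B} completes the proof.
\end{proof}

\begin{remark}
The same summation bounds $\sup_k\mE Q_k^p$ for each fixed $p>0$. In particular, $\mE\|\err_k\|^{2p}=O(k^{-p})$ when $\eta>1/2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The tail estimate and all the convergence rates of \cite{KWZZ} follow from one bound on the probability of leaving a shrinking ball. The ball plays the role of the compact set in a projection algorithm. Since it appears only in the proof, it may depend on the unknown parameter. A natural next question is whether shrinking ellipsoids give an equally short analysis of projection-free algorithms with matrix gains.

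\appendices
\section{Proofs of the lemmas}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
Let $z\in J$, $s\in\{0,1\}$ and $u\in\mathbb{R}$. The quantity $u(F(z-u)-s)$ is at most $uF(z-u)$ if $u\ge0$, and at most $|u|(1-F(z+|u|))$ if $u<0$. In both cases, Markov's inequality gives
\[
u\big(F(z-u)-s\big)\le|u|\,\mP\{|d_1-z|\ge|u|\}\le\mE|d_1-z|\le R:=\mE|d_1|+|C|+M\|\theta\| .
\]
Squaring \eqref{error} and taking $u=\phi_k^\top\err_{k-1}$, we get
\[
\|\err_k\|^2\le\|\err_{k-1}\|^2+\frac{2\beta R}{k}+\frac{\beta^2M^2}{k^2}.
\]
The lemma follows by summation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Put $\mu=\alpha/(\beta\delta)$. We claim that, for some $b>0$,
\begin{equation}\label{tent}
f(z+v)\ge\mu\,(1-|v|/b)\qquad\text{for all } z\in J,\ |v|\le b .
\end{equation}
If $\alpha<\eta$, then $\mu<\udf$, and \eqref{eta} gives $b>0$ with $f\ge\mu$ on $J+[-b,b]$. If $\alpha=\eta$, then $f\ge\udf=\mu$ on $J$, and $f$ has a Lipschitz constant $L>0$ on $J+[-1,1]$. In that case $b=\min\{1,\mu/L\}$ works.

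By \eqref{tent}, the integral of $f$ over an interval of length $w$ with an endpoint in $J$ is at least $\mu w(1-w/(2b))$ if $w\le b$, and at least $\mu b/2$ if $w\ge b$. Each bound is at least $\mu w/(1+2w/b)$; for the first, note that $(1-y/2)(1+2y)\ge1$ on $[0,1]$. Hence
\begin{equation}\label{slope}
u\big(F(z)-F(z-u)\big)\ge\frac{\mu u^2}{1+2|u|/b}\qquad\text{for all } z\in J,\ u\in\mathbb{R}.
\end{equation}

Now sum \eqref{error} over $tN<i\le(t+1)N$. By \eqref{block} and the Lipschitz continuity of $F$, replacing $\err_{i-1}$ by $x_t$ and $1/i$ by $1/(tN)$ changes each update by $O(t^{-2})$. Thus
\begin{equation}\label{increment}
x_{t+1}-x_t=\frac{\zeta_t-h_t}{t}+O(t^{-2}),\qquad
h_t=\frac\beta N\sum_{i=tN+1}^{(t+1)N}\phi_i\big(F(z_i)-F(z_i-\phi_i^\top x_t)\big).
\end{equation}
Set $c=2M/b$. By \eqref{slope} with $u=\phi_i^\top x_t$ and Assumption~\ref{a1},
\[
x_t^\top h_t\ge\frac{\beta\mu}{1+c\|x_t\|}\cdot\frac1N\sum_{i=tN+1}^{(t+1)N}(\phi_i^\top x_t)^2\ge\frac{\alpha\|x_t\|^2}{1+c\|x_t\|}.
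\]
By \eqref{block}, $\|x_{t+1}\|^2\le\|x_t\|^2+2x_t^\top(x_{t+1}-x_t)+\beta^2M^2/t^2$. Substituting \eqref{increment} and the last bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Taking logarithms in \eqref{radius} gives
\begin{equation}\label{logradius}
\ln r_t+cr_t=\ln(\sqrt A\,t^{-\alpha}).
\end{equation}

(a) The lower bound follows from \eqref{logradius} and $\ln r_t\le r_t$. The upper bound follows from \eqref{radius} and $e^{cr_t}\ge1$.

(b) If $cr_t\ge1$, then $r_t^{-2}\le c^2$. Otherwise, $r_t^{-2}=e^{2cr_t}t^{2\alpha}/A\le e^2t^{2\alpha}/A$.

(c) Let $q=r_{t+1}/r_t$. Using $1-q\le-\ln q$ and subtracting \eqref{logradius} at $t+1$ from \eqref{logradius} at $t$, we get
\[
(1-q)(1+cr_t)\le-\ln q+c(r_t-r_{t+1})=\alpha\ln(1+1/t)\le\alpha/t .
\]
Since $q^2\ge1-2(1-q)$, the assertion follows.
\end{proof}

\end{document}
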